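# On Competing with the Convex Hull of a Model and Efficiency via Analyticity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study probabilistic prediction under misspecification when the benchmark is the best *mixture* of members of a generalized linear model. The dimension-free minimax excess risk for this benchmark is of order $n^{-1/2}$, and we ask when it can be attained in polynomial time. The answer depends on the complex singularities of the link. Let $[-b,b]$ be the range of the linear predictor. If the link is analytic and bounded within distance $a$ of this interval, then reweighting $n^{1+16b^2/a^2}$ random predictors gives regret $O(\sqrt n)$ on every sequence and in every dimension. Conversely, a singularity at distance $a\ll b$ from $[-b/2,b/2]$ forces statistical query algorithms to make $n^{\Omega(b^2/a^2)}$ queries. If the link fails to be analytic there, polynomially many queries give no polynomial rate at all. For mixtures of logistic models under the logarithmic loss, we obtain the optimal regret $O(b\sqrt n)$ in time $n^{O(b^2)}d$. Earlier polynomial-time guarantees had rate $n^{-1/O(b)}$. Our learners leave the convex hull, and they must: attaining any polynomial rate from inside it is NP-hard.

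## 1 Introduction

Suppose a forecaster has chosen a parametric model for an outcome $y$ given covariates $x$, and suspects that the model is wrong. Marsden, Duchi and Valiant [18] show that she should not predict with a single member of the model. A small amount of misspecification can slow every such procedure, while mixtures of members keep their fast rates.

Their guarantee compares the forecaster with the best single member. Under misspecification the best mixture can be better than this by a constant. Vovk's aggregating algorithm does not collect the gain, because in regular problems it converges to a point prediction. They therefore ask how to predict from the convex hull both efficiently and optimally [18, §3.2]. We answer this question in the dimension-free regime, for every link function.

Let $\mathcal Y$ have $K\ge2$ elements. A *link* is a continuous map $t\mapsto p(t)=(p(y\mid t))_{y\in\mathcal Y}$ from $\mathbb R$ to the strictly positive probability vectors. The model is $p_\theta(\cdot\mid x)=p(\theta^Tx)$ with $\|x\|\le R$ and $\|\theta\|\le B$, all norms being Euclidean. Only $b=RB$ matters, so we take $\mathcal X$ to be the unit ball of $\mathbb R^d$ and $\Theta$ the ball of radius $b$. The *hull* consists of the predictors $p_\mu=\int p_\theta\,d\mu(\theta)$, where $\mu$ is a probability measure on $\Theta$. A forecast $f$ is scored by one of the four rules considered in [18]:

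$$
L_{\log}=-\log f_y,\quad L_{\rm sq}=\tfrac12(1-f_y)^2,\quad L_{\rm hel}=(1-\sqrt{f_y})^2,\quad L_{\rm quad}=\tfrac12\|f-e_y\|^2. \tag{1}
$$

In the sequential problem, the player sees $x_i$, forecasts $\hat p_i$, and then sees $y_i$. The sequence is arbitrary but fixed in advance, and the regret is

$$
\mathrm{Reg}_n=\sum_{i=1}^nL(\hat p_i,y_i)-\inf_\mu\sum_{i=1}^nL(p_\mu(\cdot\mid x_i),y_i).
$$

In the stochastic problem the data are i.i.d. from an arbitrary $P$, and the excess risk is

$$
\mathrm{Ex}_P(\hat p)=\mathbb E_PL(\hat p(\cdot\mid X),Y)-\inf_\mu\mathbb E_PL(p_\mu(\cdot\mid X),Y).
$$

The losses are convex, so averaging the predictors of a sequential algorithm gives expected excess risk at most $\mathbb E\,\mathrm{Reg}_n/n$.

Taking convex hulls does not increase Rademacher complexity [3]. For any Lipschitz link, empirical risk minimization over the hull therefore has excess risk $O(n^{-1/2})$ in every dimension. The difficulty is computational, and we measure it in the statistical query model [14].

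**Definition 1.** An *$(n,T)$-query algorithm* adaptively submits at most $T$ functions $\phi:\mathcal X\times\mathcal Y\to[-1,1]$. For each it receives a number within $n^{-1/2}$ of $\mathbb E_P\phi$. It may randomize, and it may return any predictor $\hat p$. The *query minimax risk* is

$$
\mathfrak M_n(T)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{P,\ \text{valid answers}}\ \mathbb E\,\mathrm{Ex}_P(\hat p).
$$

The *aggregation exponent* is $\kappa^\star(p,b)=\inf\{\kappa\ge0:\mathfrak M_n(n^\kappa)=O(n^{-1/2})\}$.

The tolerance $n^{-1/2}$ is the accuracy that $n$ samples provide, so $n^{\kappa^\star}$ is the work needed to use those samples optimally. We introduce an *analyticity constant* $\mathrm{An}(p,b)$, the squared ratio of $b$ to the distance from $[-b,b]$ to the nearest singularity of the link. Our main result is that for every link and each loss in (1),

$$
c\,\mathrm{An}(p,b/2)-1\ \le\ \kappa^\star(p,b)\ \le\ 16\,\mathrm{An}(p,b)+2, \tag{2}
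$$

where $c>0$ is a numerical constant. The upper bound comes from an explicit online algorithm, which runs in polynomial time whenever $\mathrm{An}(p,b)$ is finite. Section 2 gives the lower bound and Section 3 the algorithm.

### 1.1 Related Work

Efficient improper algorithms for logistic regression [7, 9, 13] compete with the best single parameter. The hull of the logistic model is the mixed logit model of econometrics [19], whose nonparametric maximum likelihood estimator is studied by Li, Zhang and Bing [17]. It is also a class of infinitely wide two-layer networks. For positively homogeneous activations, Bach [2] asks whether polynomial-time relaxations can preserve the generalization bounds of such networks.

The closest work is the kernel method of Shalev-Shwartz, Shamir and Sridharan [26], extended to networks in [11, 30]. It embeds an approximation of the model in a ball of a Hilbert space, and so covers the hull. When the Taylor series of the link converges on a disc of radius greater than $b$, this already gives rate $n^{-1/2}$. An example is the error function in [26]. For the logistic link and large $b$, the guarantee requires $(b/\varepsilon)^{O(b)}$ samples for accuracy $\varepsilon$, which is a rate of $n^{-1/O(b)}$. Search methods use fewer samples but take time exponential in a power of $1/\varepsilon$ [26, 31]. To our knowledge, no earlier polynomial-time method attains a rate whose exponent is independent of $b$.

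Our proofs combine several known ideas.

- The upper bounds use random features [24], exponentiated gradient [15], Soft-Bayes [23], and the shifted Gaussian posterior of PAC-Bayesian margin bounds [16].
- Cancelling Gaussian noise by adding imaginary noise is due to Stefanski [27].
- The lower bound uses parity-weighted sums of neurons, as in [10], and the hypercontractive argument of Feldman, Perkins and Vempala [8].

For Gaussian covariates, Diakonikolas et al. [6] relate query complexity to polynomial approximation. Our converse also resembles the theorem that only analytic functions operate on absolutely convergent Fourier series [12].

## 2 Convex Hull Intractability

We first show that singularities of the link obstruct efficient learning, even when they lie off the real line.

### 2.1 Main lower bound

Let $\mathrm{rad}(t)\in[0,\infty]$ be the largest $r$ such that $p$ agrees on $(t-r,t+r)$ with a function holomorphic on the disc $\{z:|z-t|<r\}$. Define

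$$
\mathrm{An}(p,b)=\sup_{|t|\le b}\frac{b^2}{\mathrm{rad}(t)^2}.
$$

The function $\mathrm{rad}$ is either $1$-Lipschitz or identically infinite. Thus $\mathrm{An}(p,b)$ is finite exactly when $p$ is analytic at every point of $[-b,b]$, and it is zero exactly when $p$ is entire. We prove the following theorem in Appendix A.

**Theorem 1.** *For each $\beta\in(0,\frac12]$ there is $c_\beta>0$, depending only on $\beta$, with the following property. For every link, every $b>0$, every $\kappa\ge0$ and each loss in (1),*

$$
\mathfrak M_n(n^\kappa)=O(n^{-\beta})\quad\text{implies}\quad\kappa\ge c_\beta\,\mathrm{An}(p,b/2)-1.
$$

*In particular, if $p$ is not analytic at some point of $[-b/2,b/2]$, then no polynomial number of queries gives any polynomial rate.*

The hard instances have dimension $O(\log n)$, so allowing $\mathrm{poly}(d)$ more queries does not help.

For the proper rules $L_{\log}$ and $L_{\rm quad}$, the hard instances are themselves mixtures from the hull. They can also be placed within any fixed total variation distance $\gamma>0$ of the parametric model. The cost therefore appears under arbitrarily small misspecification.

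For these rules there is also evidence beyond the query model. If the link is not analytic somewhere in $[-b/2,b/2]$, any polynomial-time learner with a polynomial rate would learn noisy parities faster than we know how to. Appendix A.3 gives the details of both remarks.

### 2.2 Examples

Write $\sigma(t)=1/(1+e^{-t})$. The following values are consequences of (2).

**Example 1 (Logistic regression).** Here $p(y\mid t)=\sigma(yt)$ for $y=\pm1$. The poles nearest the real line are $\pm i\pi$, so $\mathrm{An}(p,b)=b^2/\pi^2$. Hence $\kappa^\star\asymp b^2$ for large $b$.

**Example 2 (Geometric distributions).** Take $p(y\mid t)=\sigma(t)(1-\sigma(t))^y$, and merge all counts $y\ge K-1$ into one outcome. The poles are the same, and again $\kappa^\star\asymp b^2$ for large $b$.

**Example 3 (Poisson and probit regression).** The Poisson link $p(y\mid t)=\exp(yt-e^t)/y!$, with large counts merged, is entire. So are the probit link and the Gaussian linear model with a binned response. For these models $\kappa^\star\le2$ at every radius.

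**Example 4 (Non-analytic links).** The binary link given by the Laplace distribution function is not analytic at $0$, so $\kappa^\star=\infty$ at every radius. The same holds at large radii for any nonconstant link that is constant on a half-line, even if it is $C^\infty$.

### 2.3 Playing inside the hull

Theorem 1 allows arbitrary predictors. If the learner must return a mixture over $\Theta$, then even an analytic link with a small radius is hard.

**Proposition 1.** *Fix a rational $b>0$ and any $\beta>0$, and consider the logistic link with loss $L_{\log}$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\mathrm{poly}(n,d)$ returns the atoms and weights of a measure $\mu$ on $\Theta$ satisfying $\mathbb E\,\mathrm{Ex}_P(p_\mu)\le\mathrm{poly}(d)\,n^{-\beta}$ for all $P$.*

The proof is in Appendix B.5. Improperness is thus needed twice. One leaves the model for the statistical reasons in [18], and one leaves its hull for computational reasons.

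## 3 Efficiency via Random Ensembles

We now show that the minimax rate is attainable in polynomial time whenever the analyticity constant is finite. The idea is to write the link as a Gaussian blur of a sharper function. Throughout, $Z$ is a standard normal variable independent of everything else, and $n\ge2$.

**Definition 2.** An *$(s,\varepsilon)$-sharpening* of $p$ is a bounded function $G:\mathbb R\to\mathbb R^K$ together with a random scale $S\ge s$, such that

$$
\|\mathbb E\,G(t+SZ)-p(t)\|\le\varepsilon\qquad\text{for all }|t|\le b.
$$

Given a sharpening, every $p_\theta$ is nearly an average of sharp predictors whose parameters follow a Gaussian law centered at $\theta$. Importance sampling reaches all these laws from one centered Gaussian. The smallest scale determines the number of samples needed, about $e^{b^2/s^2}$. The regret depends only on the average $b^2\,\mathbb ES^{-2}$. Analyticity lets us take $s^2\asymp1/\log n$ while keeping this average bounded.

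Let $\mathcal A$ be the set of probability vectors $f$ with $f_y\ge\min_{|t|\le b}p(y\mid t)$ for all $y$. It is compact and convex, and it contains every forecast of the hull. Let $\Lambda$ bound $\|\nabla L(f,y)\|$ on $\mathcal A$. Pad each covariate to the unit vector $\tilde x=(x,\sqrt{1-\|x\|^2})$.

> **Algorithm 1: Reweighting a random ensemble**
>
> Input: a sharpening $(G,S)$, an ensemble size $N$, and a step size $\eta$.
>
> For $j\le N$, independently draw $S_j\sim S$ and $w_j\sim\mathsf N(0,I_{d+1})$. Set $G_j(x)=G(S_jw_j^T\tilde x)$ and $\pi_{1j}=1/N$.
>
> For $i=1,\dots,n$:
> 1. Form $v_i=\sum_j\pi_{ij}G_j(x_i)$, and play its Euclidean projection $\hat p_i$ onto $\mathcal A$.
> 2. Set $\nabla_i=\nabla L(\hat p_i,y_i)+\Lambda(v_i-\hat p_i)/\|v_i-\hat p_i\|$, with $0/0=0$.
> 3. Update $\pi_{i+1,j}\propto\pi_{ij}\exp(-\eta\langle\nabla_i,G_j(x_i)\rangle)$.

**Theorem 2.** *Suppose $p$ extends holomorphically to $\{z\in\mathbb C:\mathrm{dist}(z,[-b,b])<a\}$, with $\|p(z)\|\le H$ there. For a suitable sharpening and step size, Algorithm 1 with $N=\lceil n^{1+16b^2/a^2}\rceil$ satisfies*

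$$
\mathbb E\,\mathrm{Reg}_n\le C\Lambda H\Big(1+\frac ba\Big)\sqrt n
$$

*on every sequence and in every dimension, where $C$ is numerical. It uses $N\cdot\mathrm{poly}(n,d,K)$ real arithmetic operations and evaluations of the link and its derivatives. There is also an $(n,nN)$-query algorithm with expected excess risk at most $C\Lambda H(1+b/a)/\sqrt n$.*

See Appendices B.1–B.3 for the proof. The hypothesis holds for every $a<\min_{|t|\le b}\mathrm{rad}(t)$, because the local extensions agree where their discs overlap. Theorems 1 and 2 therefore give (2), and they sort links into three classes.

**Corollary 1.** *Fix a link and a loss in (1).*

1. *If $p$ is entire, then $\kappa^\star(p,b)\le2$ for all $b$.*
2. *If $p$ is real analytic but not entire, then $\kappa^\star(p,b)$ is finite for all $b$ and grows at least quadratically in $b$.*
3. *If $p$ is not real analytic, then for all large $b$, polynomially many queries give no polynomial rate.*

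In particular, a link that admits *some* polynomial rate with polynomially many queries at every radius admits the rate $n^{-1/2}$ in polynomial time.

### 3.1 Logistic models with the logarithmic loss

For the logistic link we may take $a=\pi/2$ and $H=\sqrt2$. For $b\ge1$, Theorem 2 then gives regret $O(b\sqrt n)$ under $L_{\rm sq}$ and $L_{\rm quad}$. Under $L_{\log}$, however, $\Lambda$ is of order $e^b$. We remove this factor by aggregating random halfspaces with the Soft-Bayes update [23], a damped form of Bayes' rule.

> **Algorithm 2: Soft-Bayes over random halfspaces**
>
> For $1\le j\le N$, draw $w_j\sim\mathsf N(0,I_{d+1})$. Set $G_j(y\mid x)=\mathbf 1\{y\,w_j^T\tilde x>0\}$ and $\pi_{1j}=1/(2N)$. Add a member $G_0\equiv\frac12$ with $\pi_{10}=\frac12$.
>
> For $i=1,\dots,n$, play $\hat p_i=\sum_{j=0}^N\pi_{ij}G_j(\cdot\mid x_i)$ and update
> $$\pi_{i+1,j}=\frac{\pi_{ij}}{1+\eta}\Big(1+\eta\,\frac{G_j(y_i\mid x_i)}{\hat p_i(y_i)}\Big).$$

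**Theorem 3.** *Consider the logistic link with loss $L_{\log}$, and let $b\ge1$. With $N=\lceil n^{2+b^2/8}\rceil$ and $\eta=b/\sqrt n$, Algorithm 2 takes $O(Nd)$ operations per round. On every sequence it satisfies*

$$
\mathbb E\,\mathrm{Reg}_n\le Cb\sqrt n
$$

*for a numerical constant $C$.*

The proof is in Appendix B.4. By Example 1, the order $b^2$ of the exponent cannot be improved in the query model.

A Bayes mixture of Algorithm 2 and the algorithm of [9] costs an additional $\log2$. This polynomial-time forecaster has regret $O(d\log(bn))$ against the model and $O(b\sqrt n)$ against its hull simultaneously.

### 3.2 Lower bounds for arbitrary estimators

These rates cannot be improved with unlimited computation. Let $\mathfrak R_{n,d}=\inf_{\hat p}\sup_P\mathbb E\,\mathrm{Ex}_P(\hat p)$, where the infimum is over all estimators based on $n$ samples.

**Proposition 2.**

*(a) Suppose $p'(t)$ exists and is nonzero for some $|t|\le b/2$. Then $\mathfrak R_{n,d}\ge c/\sqrt n$ for all large $n$ and $d\ge C\sqrt n$, where $c$ and $C$ depend on $(p,b,L)$.*

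*For the logistic link with loss $L_{\log}$ and $b\ge1$, the following hold with numerical constants.*

*(b) $\mathfrak R_{n,d}\ge cb/\sqrt n$ if $n\ge b^2$ and $d\ge Cb\sqrt n$.*

*(c) $\mathfrak R_{n,d}\ge c\,n^{-1/2-C/b}/\log n$ if $n\ge e^b$ and $d\ge\log_2n+5$.*

See Appendix B.6. Parts (a) and (b) use a standard hypercube argument, and (b) shows that Theorem 3 is sharp in both $b$ and $n$. Part (c) is specific to the hull. It shows that for large $b$ the dimension-free exponent $1/2$ is nearly correct already in logarithmic dimension.

## 4 Discussion

The linearity constant of [18] describes the statistical cost of predicting with one member of a misspecified model. The analyticity constant describes the computational cost of predicting as well as its best mixture. This cost differs sharply between models that are usually treated as interchangeable. The probit link has a bounded exponent, the logistic link has exponent of order $b^2$, and the Laplace link has no finite exponent.

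The results have several limits. The two sides of (2) use radii that differ by a factor of two. Theorem 1 concerns statistical queries and is proved along a subsequence of sample sizes. Optimality is in the dimension-free sense, and we do not determine the best efficient rate for each pair $(n,d)$. Finally, the ensembles are too large for practice unless $b$ is small, and the lower bound suggests that shrinking them will require assumptions on the data.

## Appendix A. Proof of Theorem 1

The hull contains parity functions whose amplitude is a high-order finite difference of the link. A singularity keeps these differences from being too small, and hypercontractivity shows that the parities are hard to find.

### A.1 Four lemmas

The first lemma makes any forecast in $\mathcal A$ optimal for some label distribution.

**Lemma 1.** *For each loss in (1), there are $c_0>0$ and a Lipschitz map $q$ from $\mathcal A$ to probability vectors with entries bounded away from zero, such that*

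$$
\mathbb E_{Y\sim q(f)}[L(f',Y)-L(f,Y)]\ge c_0\|f'-f\|^2
$$

*for all $f\in\mathcal A$ and all probability vectors $f'$. For $L_{\log}$ and $L_{\rm quad}$ we have $q(f)=f$.*

*Proof.* For $L_{\rm quad}$ this is an identity with $c_0=\frac12$. The other losses have the form $\varphi(f_y)$ with $\varphi'<0$ and $\varphi''\ge\frac12$ on $(0,1)$. Take $q_y(f)\propto-1/\varphi'(f_y)$. The entries of $f\in\mathcal A$ are bounded away from $0$ and $1$, so $q$ is Lipschitz and bounded below.

The gradient of the expected loss at $f$ is a multiple of the all-ones vector, and so is orthogonal to $f'-f$. The expected loss is $\frac12\min_yq_y(f)$-strongly convex, which gives the claim. ∎

We use the lemma as follows. Suppose $\chi$ is a $\{\pm1\}$-valued function, and some member of the hull equals $\bar p+\chi(x)\Delta$ on the support of $X$. Let $Y\mid X\sim q(\bar p+\chi(X)\Delta)$, so that this member is optimal among all predictors. Given a predictor $\hat p$, put

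$$
\hat\chi(x)=\mathrm{sign}\langle\hat p(\cdot\mid x)-\bar p,\Delta\rangle,\qquad \mathrm{sign}(0)=1.
$$

Wherever $\hat\chi\ne\chi$, the forecast $\hat p$ is at distance at least $\|\Delta\|$ from $\bar p+\chi\Delta$. Therefore

$$
\mathrm{Ex}_P(\hat p)\ge c_0\|\Delta\|^2\,P(\hat\chi(X)\ne\chi(X)). \tag{3}
$$

Now let $\xi_1,\dots,\xi_k$ be independent uniform signs. For $t\in\mathbb R$ and $h>0$, define

$$
\bar p=\mathbb E\,p\Big(t+h\sum_j\xi_j\Big),\qquad
\Delta=\Delta_k(t,h)=\mathbb E\Big[p\Big(t+h\sum_j\xi_j\Big)\prod_j\xi_j\Big].
$$

For $v\in\{\pm1\}^{k\times r}$ and $I=(I_1,\dots,I_k)\in[r]^k$, put $\chi_v(I)=\prod_jv_{j,I_j}$.

**Lemma 2.** *Suppose $2t^2+2k^2h^2r\le b^2$. There are distinct unit vectors $x(I)\in\mathbb R^{kr+1}$, $I\in[r]^k$, such that for every $v$ some mixture satisfies*

$$
p_\mu(\cdot\mid x(I))=\bar p+\chi_v(I)\Delta\qquad\text{for all }I.
$$

*Proof.* In an orthonormal basis $e_0,(e_{j,l})$, set

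$$
x(I)=\frac{e_0}{\sqrt2}+\frac1{\sqrt{2k}}\sum_je_{j,I_j},\qquad
\theta_\xi=\sqrt2\,t\,e_0+h\sqrt{2k}\sum_{j,l}\xi_jv_{j,l}e_{j,l}.
$$

Then $\|\theta_\xi\|^2=2t^2+2k^2h^2r\le b^2$ and $\theta_\xi^Tx(I)=t+h\sum_j\xi_jv_{j,I_j}$. Give $\theta_\xi$ the weight $2^{-k}(1+\prod_j\xi_j)$. The substitution $\xi_j\mapsto\xi_jv_{j,I_j}$ yields the claim. ∎

**Lemma 3.** *If $\mathrm{rad}(t_0)<\delta$, then for infinitely many $k$ there are $t,h$ with $[t-kh,t+kh]\subset[t_0-\delta,t_0+\delta]$ and $\|\Delta_k(t,h)\|\ge5^{-k}$.*

*Proof.* Let $J=[t_0-\delta,t_0+\delta]$. We use two classical facts about a continuous function $f$ on $J$.

- *Whitney's theorem, with Sendov's constant* [25]. If every $k$th finite difference of $f$ with equally spaced nodes in $J$ has absolute value at most $\omega$, then $f$ is uniformly within $6\omega$ of a polynomial of degree less than $k$.
- *Bernstein's theorem* [29, Thm. 8.3]. If the error of best uniform approximation by polynomials of degree $k$ is $O(\lambda^{-k})$ with $\lambda>1$, then $f$ extends holomorphically to an open ellipse. Its foci are the endpoints of $J$, and its semi-minor axis is $\delta(\lambda-\lambda^{-1})/2$.

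The vector $2^k\Delta_k(t,h)$ is the $k$th finite difference of $p$ with step $2h$, starting from $t-kh$. If the lemma failed, then for all large $k$ every such difference in $J$ would have norm at most $(2/5)^k$. Each coordinate of $p|_J$ would then extend to the ellipse with $\lambda=5/2$. Its semi-minor axis is $1.05\,\delta$, so $\mathrm{rad}(t_0)\ge\delta$, a contradiction. ∎

**Lemma 4.** *Let $I$ and $v$ be uniform, and let $\psi:[r]^k\to[-1,1]$. If $m:=e^{-2}rn^{-1/k}\ge2$, then*

$$
\mathbb P_v\big(|\mathbb E_I\,\psi(I)\chi_v(I)|>n^{-1/2}\big)\le e^{-km}.
$$

*Proof.* The function $\Psi(v)=r^{-k}\sum_I\psi(I)\chi_v(I)$ is a multilinear polynomial of degree $k$ in $v$. Its monomials are distinct, so $\mathbb E\Psi^2\le r^{-k}$. Hypercontractivity [22, Thm. 9.21] gives

$$
\|\Psi\|_m\le(m-1)^{k/2}\|\Psi\|_2\le(m/r)^{k/2}=e^{-k}n^{-1/2}.
$$

Apply Markov's inequality to $|\Psi|^m$. ∎

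### A.2 Completing the proof

Put $C_\beta=2\cdot26^{1/\beta}$ and $c_\beta=(6e^2C_\beta\log C_\beta)^{-1}$. Suppose $\kappa<c_\beta\mathrm{An}(p,b/2)-1$, and set

$$
A=\frac{\kappa+1}{c_\beta},\qquad\delta=\frac b{2\sqrt A},\qquad r=\lfloor A/2\rfloor.
$$

Since $A\ge25$, we have $\delta\le b/10$ and $r\ge A/3$. Since $A<\mathrm{An}(p,b/2)$, there is $|t_0|\le b/2$ with $\mathrm{rad}(t_0)<\delta$.

Take any $(k,t,h)$ from Lemma 3. Then $|t|\le0.6b$ and $kh\le\delta$, so

$$
2t^2+2k^2h^2r\le0.72b^2+0.25b^2\le b^2,
$$

and Lemma 2 applies.

Let $n=\lceil26^{k/\beta}\rceil\le C_\beta^k$. The quantity $m$ of Lemma 4 satisfies

$$
m\ge\frac A{3e^2C_\beta}=2(\kappa+1)\log C_\beta\ge2,
\qquad\text{so}\qquad e^{km}\ge n^{2\kappa+2}\ge2(n^\kappa+1).
$$

Write $q_\pm=q(\bar p\pm\Delta)$. Under $P_v$, let $X=x(I)$ with $I$ uniform, and let $Y\sim q_\pm$ according as $\chi_v(I)=\pm1$. Under $P_0$, let $X$ have the same law and let $Y\sim(q_++q_-)/2$ independently. For any query $\phi$,

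$$
\mathbb E_{P_v}\phi-\mathbb E_{P_0}\phi=\mathbb E_I\,\psi_\phi(I)\chi_v(I),\qquad
\psi_\phi(I)=\tfrac12\sum_y(q_+-q_-)_y\,\phi(x(I),y)\in[-1,1].
$$

Under $P_v$, answer each query with $\mathbb E_{P_0}\phi$ when that is valid, and with the true mean otherwise.

Fix the internal randomness of an $(n,n^\kappa)$-query algorithm, and run it with the answers $\mathbb E_{P_0}\phi$. Its queries and its output $\hat p$ do not depend on $v$. Apply Lemma 4 to each $\psi_\phi$ and to $\hat\chi$. By a union bound, at least half of all $v$ have both of the following properties:

- all the answers are valid under $P_v$, so this run is the actual run;
- $\mathbb E\,\hat\chi\chi_v\le n^{-1/2}\le\frac12$, so $P(\hat\chi\ne\chi_v)\ge\frac14$.

By (3), the excess risk is at least $c_025^{-k}/4$ for these $v$, and it is nonnegative for the others. Averaging over $v$ and the internal randomness gives

$$
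\mathfrak M_n(n^\kappa)\ge\frac{c_0}8\,25^{-k}\ge\frac{c_0}8\Big(\frac{26}{25}\Big)^kn^{-\beta}.
$$

This holds for infinitely many $k$, so $\mathfrak M_n(n^\kappa)$ is not $O(n^{-\beta})$. ∎

### A.3 The two remarks for proper rules

Let the loss be $L_{\log}$ or $L_{\rm quad}$.

*Small misspecification.* As in [18], give $P_v$ weight $\gamma$ and put the remaining mass on $X=0$, $Y\sim p(0)$. The result is within total variation distance $\gamma$ of a well-specified distribution. The mixture of Lemma 2 remains optimal. The bound (3) and the deviations of the queries are multiplied by $\gamma$, so the proof is unchanged.

*Noisy parities.* If $\mathrm{rad}(t_0)=0$ for some $|t_0|\le b/2$, we may take $r$ to be an arbitrarily large power of two. Identify $I$ with a string of $\ell=k\log_2r$ bits, so that every parity is some $\chi_v$.

Given a noisy label $y'\in\{\pm1\}$ with conditional mean $\lambda\chi_v(I)$, draw $Y\sim\bar p+y'\Delta$. The conditional law of $Y$ is $\bar p+\lambda\chi_v\Delta$, which lies in the hull. By (3), a polynomial-time learner with a polynomial rate predicts the parity with error at most $1/10$ in time $(2^k/\lambda)^{O(1)}$, given $\bar p$ and $\Delta$ as advice.

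For every $\varepsilon>0$ and infinitely many $\ell$, this time is $2^{\varepsilon\ell}\lambda^{-O(1)}$, where the power of $\lambda$ does not depend on $\varepsilon$. We know of no such algorithm. In the method of [4], that power grows as $\varepsilon\to0$.

## Appendix B. Technical appendices

### B.1 Constructing the sharpening

**Lemma 5.** *Under the hypothesis of Theorem 2, let $s^2=a^2/(16\log n)$. Then $p$ has an $(s,CH/\sqrt n)$-sharpening with $\sup_u\|G(u)\|\le CH$ and $\mathbb ES^{-2}\le1/(2a^2)$. Evaluating $G$ takes $O(\sqrt n)$ evaluations of the link and its derivatives.*

*Proof.* Put $\alpha=a/4$. Choose a smooth cutoff $\tau:\mathbb R\to[0,1]$ that equals $1$ on $[-b-\alpha,b+\alpha]$, vanishes outside $[-b-2\alpha,b+2\alpha]$, and satisfies $|\tau^{(l)}|\le C\alpha^{-l}$ for $l\le4$. With $Z'$ another standard normal variable, define

$$
g(u)=\tau(u)\,\mathrm{Re}\,\mathbb E\big[p(u+isZ')\,\mathbf 1\{|sZ'|\le\alpha\}\big].
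$$

Here $p$ is evaluated only within distance $\sqrt5\,\alpha<3\alpha$ of $[-b,b]$. Cauchy's estimate gives $\|p^{(l)}\|\le l!\,H\alpha^{-l}$ at all such points. Hence $\|g^{(l)}\|\le CHa^{-l}$ for $l\le4$.

Let $|t|\le b$ and $\zeta=s(Z+iZ')$. On the event $|\zeta|\le\alpha$, both cutoffs in $g(t+sZ)$ equal one. The law of $\zeta$ is rotation invariant, so the mean value property gives

$$
\mathbb E[p(t+\zeta)\mathbf 1\{|\zeta|\le\alpha\}]=p(t)\,\mathbb P(|\zeta|\le\alpha).
$$

Consequently

$$
\|\mathbb E\,g(t+sZ)-p(t)\|\le2H\,\mathbb P(|\zeta|>\alpha)=2He^{-\alpha^2/(2s^2)}=\frac{2H}{\sqrt n}.
$$

We next enlarge the typical scale. Let $\Gamma$ have the Gamma$(2,1)$ law, for which $\mathbb E\Gamma^{-1}=1$. Put

$$
G=g-2a^2g''+a^4g^{(4)},\qquad S^2=s^2+2a^2\Gamma.
$$

The Fourier transform of $G$ is $(1+a^2\omega^2)^2$ times that of $g$. The characteristic function of $\sqrt{2a^2\Gamma}\,Z$ is $(1+a^2\omega^2)^{-2}$. Hence $\mathbb E\,G(u+\sqrt{2a^2\Gamma}\,Z)=g(u)$ for all $u$, and therefore $\mathbb E\,G(t+SZ)=\mathbb E\,g(t+sZ)$. The bounds on $G$ and $\mathbb ES^{-2}$ follow.

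Finally, round the argument $sZ'$ of $p$ to a grid of spacing at most $\alpha/\sqrt n$ in $[-\alpha,\alpha]$. By Cauchy's estimate for $l\le5$, this changes $G$ uniformly by at most $CH/\sqrt n$. It turns the expectation defining $G$ into a sum of $O(\sqrt n)$ terms. ∎

### B.2 Representing a mixture in the ensemble

**Lemma 6.** *Let $(G,S)$ be an $(s,\varepsilon)$-sharpening with $\|G\|\le\bar G$. Draw the ensemble as in Algorithm 1, and put $\nu^2=e^{b^2/s^2}/N$. For each $\mu$ there are nonnegative random weights $\rho_1,\dots,\rho_N$ of mean one with the following properties, where $\bar\rho=\frac1N\sum_j\rho_j$ and $M(x)=\frac1N\sum_j\rho_jG_j(x)$.*

*(a) $\mathbb E|\bar\rho-1|\le\nu$.*

*(b) For each $x$, $\|\mathbb EM(x)-p_\mu(\cdot\mid x)\|\le\varepsilon$ and $\mathbb E\|M(x)-\mathbb EM(x)\|^2\le\bar G^2\nu^2$.*

*(c) Let $U_1,\dots,U_N$ be bounded random variables, possibly depending on the ensemble, with $\frac1N\sum_je^{U_j}\le2$. Then*

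$$
\mathbb E\,\frac1N\sum_j\rho_jU_j\le1+\frac{b^2}2\,\mathbb ES^{-2}.
$$

*Proof.* Let $\tilde\theta=(\theta,0)$ and

$$
\rho_\theta(S,w)=\exp\Big(\frac{w^T\tilde\theta}S-\frac{\|\theta\|^2}{2S^2}\Big).
$$

Given $S$, this is the density of $\mathsf N(\tilde\theta/S,I)$ with respect to $\mathsf N(0,I)$. Under the first law, $Sw^T\tilde x\sim\mathsf N(\theta^Tx,S^2)$, because $\|\tilde x\|=1$. Thus

$$
\mathbb E\rho_\theta=1,\qquad\mathbb E\rho_\theta^2\le e^{b^2/s^2},\qquad\mathbb E\rho_\theta\log\rho_\theta\le\tfrac{b^2}2\mathbb ES^{-2},
$$

and

$$
\mathbb E[\rho_\theta\,G(Sw^T\tilde x)]=\mathbb E\,G(\theta^Tx+SZ).
$$

Set $\rho_j=\int\rho_\theta(S_j,w_j)\,d\mu(\theta)$. By convexity, the two inequalities above also hold for $\rho_j$. Parts (a) and (b) follow from independence across $j$. For (c), average Fenchel's inequality $\rho_jU_j\le\rho_j\log\rho_j-\rho_j+e^{U_j}$ over $j$ and take expectations. ∎

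### B.3 Proof of Theorem 2

Use the sharpening of Lemma 5, so that $\bar G=CH$ and $\varepsilon=CH/\sqrt n$. Since $e^{b^2/s^2}=n^{16b^2/a^2}$, we have $\nu\le n^{-1/2}$. Fix $\mu$. It may depend on the sequence, which does not depend on the ensemble.

Step 2 of the algorithm is a form of the constraint reduction in [5]. For $f\in\mathcal A$, the projection satisfies $\langle v_i-\hat p_i,\hat p_i-f\rangle\ge0$. Therefore

$$
\begin{aligned}
\langle\nabla_i,v_i-f\rangle&\ge\langle\nabla L(\hat p_i,y_i),v_i-f\rangle+\Lambda\|v_i-\hat p_i\|\\
&\ge\langle\nabla L(\hat p_i,y_i),\hat p_i-f\rangle\ \ge\ L(\hat p_i,y_i)-L(f,y_i).
\end{aligned}
$$

Put $D=2\Lambda\bar G$, and define

$$
c_{ij}=\langle\nabla_i,G_j(x_i)\rangle\in[-D,D],\qquad
r_{ij}=\sum_l\pi_{il}c_{il}-c_{ij}=\langle\nabla_i,v_i-G_j(x_i)\rangle.
$$

Then $\frac1N\sum_j\rho_jr_{ij}=\langle\nabla_i,\bar\rho v_i-M(x_i)\rangle$. Taking $f=p_\mu(\cdot\mid x_i)$ gives

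$$
L(\hat p_i,y_i)-L(f,y_i)\le\frac1N\sum_j\rho_jr_{ij}+2\Lambda\big(\bar G|\bar\rho-1|+\|M(x_i)-f\|\big). \tag{4}
$$

By Lemma 6(a) and (b), the last term has expectation at most $C\Lambda H/\sqrt n$.

Hoeffding's lemma gives $\sum_j\pi_{ij}e^{\eta r_{ij}}\le e^{\eta^2D^2/2}$. Since $\pi_{ij}\propto\exp(\eta\sum_{l<i}r_{lj})$, multiplying these inequalities over $i$ gives

$$
\frac1N\sum_je^{U_j}\le1,\qquad U_j=\eta\sum_ir_{ij}-\frac{n\eta^2D^2}2.
$$

Lemma 6(c) then yields

$$
\mathbb E\sum_i\frac1N\sum_j\rho_jr_{ij}\le\frac{1+b^2/(4a^2)}\eta+\frac{n\eta D^2}2. \tag{5}
$$

Take $\eta=(1+b/a)/(D\sqrt n)$ and sum (4) to obtain the regret bound. The operation count follows from Lemma 5.

For the query version, the weights $\pi_i$ define functions $v_i(x)$, $\hat p_i(x)$ and $\nabla_i(x,y)$. Replace $c_{ij}$ by the estimate of $\mathbb E_P\langle\nabla_i(X,Y),G_j(X)\rangle$ obtained from one query, clipped to $[-D,D]$. This uses $nN$ queries in all.

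Inequality (5) holds for any $c_{ij}\in[-D,D]$. Each $r_{ij}=\sum_l\pi_{il}c_{il}-c_{ij}$ is now within $2D/\sqrt n$ of $\mathbb E_P\langle\nabla_i,v_i-G_j\rangle$. Integrating (4) over $P$ therefore bounds $\mathbb E\sum_i\mathrm{Ex}_P(\hat p_i)$ as before, with an additional $2D\sqrt n$. Return $\frac1n\sum_i\hat p_i$. ∎

### B.4 Proof of Theorem 3

Let $V$ have the Kolmogorov distribution,

$$
\mathbb P(V\le u)=\frac{\sqrt{2\pi}}u\sum_{l\ge1}e^{-(2l-1)^2\pi^2/(8u^2)}.
$$

The variable $2VZ$ has distribution function $\sigma$ [1, 28]. Since $\pi^2/2>4$, we have $\mathbb P(2V\le s)\le Ce^{-4/s^2}$ for all $s>0$. In particular $\mathbb EV^{-2}<\infty$.

Take $s^2=8/\log n$, $S=\max\{2V,s\}$ and $G(u)_y=\mathbf 1\{yu>0\}$. This is an $(s,C/\sqrt n)$-sharpening with $\mathbb ES^{-2}\le C$. Since $G$ ignores scale, its ensemble consists of the halfspaces in Algorithm 2. Also $\nu\le1/n$.

Fix $\mu$, and abbreviate

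$$
f_i=p_\mu(y_i\mid x_i),\qquad\hat f_i=\hat p_i(y_i),\qquad M_i=M(x_i)_{y_i},\qquad u_i=\log(1+\eta/\hat f_i).
$$

The update preserves total weight one, and $\log(1+\eta)\le\eta$. We draw two consequences.

First, member $0$ starts with weight $\frac12$, so $\sum_i\log(1+\eta/(2\hat f_i))\le n\eta+\log2$. Using $1+z\le(1+z/2)^2$ and $n\eta\ge1$, we get

$$
\sum_iu_i\le4n\eta. \tag{6}
$$

Second, the other members take values in $\{0,1\}$. Hence $U_j=\sum_i(G_j(y_i\mid x_i)u_i-\eta)$ satisfies $e^{U_j}\le2N\pi_{n+1,j}$. Lemma 6(c) and $\mathbb E\bar\rho=1$ give

$$
\mathbb E\sum_i(M_iu_i-\eta)\le1+Cb^2. \tag{7}
$$

For $z>0$ we have $\log z\le z-1$ and $z/\log(1+z)\le1+z$. Therefore

$$
\log\frac{f_i}{\hat f_i}=\log\frac{f_iu_i}\eta+\log\frac{\eta/\hat f_i}{u_i}\le\frac{f_iu_i-\eta}\eta+u_i.
$$

Summing over $i$ and using (6) and (7),

$$
\mathbb E\sum_i\log\frac{f_i}{\hat f_i}\le\frac{1+Cb^2}\eta+4n\,\mathbb E\max_i|M_i-f_i|+4n\eta.
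$$

By Lemma 6(b), $\mathbb E\max_i|M_i-f_i|\le C/\sqrt n+\sqrt n\,\nu\le C'/\sqrt n$. Substituting $\eta=b/\sqrt n$ completes the proof. ∎

### B.5 Proof of Proposition 1

Take a graph with vertex set $\mathcal V$, nonempty edge set $E$ and clique number $\omega$. Index $d=|\mathcal V|+|E|$ coordinates by its vertices and edges. Following Nesterov [21], let

$$
F(\theta)=\sum_{ij\in E}\theta_i\theta_j\theta_{ij}.
$$

The Motzkin–Straus theorem [20] states that the maximum of $\sum_{ij\in E}z_iz_j$ over the simplex is $(1-1/\omega)/2$. Maximizing first over the edge coordinates by Cauchy–Schwarz, we find

$$
F^\star:=\max_\Theta F=b^3\sqrt{2(1-1/\omega)/27}.
$$

Draw a uniform edge $ij$ and uniform signs $\xi_1,\xi_2,\xi_3$. With $\delta=d^{-2}$, put

$$
X=\delta(\xi_1e_i+\xi_2e_j+\xi_3e_{ij}),\qquad Y=-\xi_1\xi_2\xi_3.
$$

Write $p_\mu(y\mid x)=(1+yg_\mu(x))/2$, where $g_\mu(x)=\int\tanh(\theta^Tx/2)\,d\mu$. Since $\tanh(t/2)=t/2-t^3/24+O(|t|^5)$,

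$$
\mathbb E[Yg_\mu(X)]=\frac{\delta^3}{4|E|}\int F\,d\mu+O(\delta^5).
$$

The implied constants depend only on $b$. The risk of $p_\mu$ is $\log2-\mathbb E\log(1+Yg_\mu)$, which is at least $\log2-\mathbb E[Yg_\mu]$.

Now take a maximizer of $F$. With independent uniform signs $\epsilon_i$, multiply $\theta_i$ by $\epsilon_i$ and $\theta_{ij}$ by $\epsilon_i\epsilon_j$. The resulting measure has mean zero and is supported on maximizers. For it, $g_\mu=O(\delta^3)$, so its risk is $\log2-\delta^3F^\star/(4|E|)+O(\delta^5)$.

It follows that any $\mu$ with excess risk at most $\delta^5$ has an atom with

$$
F(\theta)\ge F^\star-O(|E|\delta^2)=F^\star-O(d^{-3}).
$$

The values of $F^\star$ for different clique numbers are $\Omega(d^{-2})$ apart. For large $d$, such an atom therefore certifies that the clique number is at least $\omega$. By Markov's inequality, the assumed algorithm finds one with probability at least $1/2$ from $\mathrm{poly}(d)$ samples. This places the clique problem in RP. ∎

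### B.6 Proof of Proposition 2

Suppose $X$ is uniform on $m$ points, and the hull realizes $\bar p+\chi\Delta$ for every sign pattern $\chi$ on them. Draw labels as in (3). By Lemma 1, two patterns that differ at one point give $n$-sample laws with Kullback–Leibler divergence at most $Cn\|\Delta\|^2/m$.

If this is at most $1/2$, Pinsker's inequality shows that under a uniform prior on $\chi$, each sign is misestimated with probability at least $1/4$. By (3),

$$
n\|\Delta\|^2\le cm\quad\text{implies}\quad\mathfrak R_{n,d}\ge c_0\|\Delta\|^2/4. \tag{8}
$$

For the logarithmic loss and binary forecasts in $[\sigma(-1),\sigma(1)]$, these constants are numerical.

*Parts (a) and (b).* Apply Lemma 2 with $k=1$, $r=m=\lceil C_1b\sqrt n\rceil$ and $h=b/(2\sqrt m)$. Use the given $t$ in (a) and $t=0$ in (b). All sign patterns occur, and

$$
\|\Delta\|=\tfrac12\|p(t+h)-p(t-h)\|\asymp h.
$$

Since $nh^2/m\le1/(4C_1^2)$, the implication (8) applies when $C_1$ is large. It gives a lower bound of order $h^2\asymp b/\sqrt n$.

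*Part (c).* Let $k$ be the least odd integer with $m=2^k\ge\sqrt n$. Apply Lemma 2 with $r=2$, $t=0$ and $h=b/(2k)\le1$. The dimension is $2k+1\le\log_2n+5$, and $\bar p=(\frac12,\frac12)$.

The functions $\chi_v$ range over all signed characters of the $k$-dimensional cube. By Parseval's identity, the Fourier coefficients of any sign pattern $\chi$ have $\ell_1$ norm at most $\sqrt m$. So for $c_1\le1$ the hull contains $\bar p+c_1m^{-1/2}\chi\Delta$ for every $\chi$. For small $c_1$, (8) gives

$$
\mathfrak R_{n,d}\ge c\|\Delta\|^2/\sqrt n.
$$

It remains to bound $\Delta$ from below. Let $\varphi(u)=1/\sinh(\pi u)$. We have

$$
\sigma(t)-\tfrac12=\int_0^\infty\sin(ut)\varphi(u)\,du,\qquad
\mathbb E\Big[e^{iuh\sum_j\xi_j}\prod_j\xi_j\Big]=(i\sin hu)^k.
$$

As $k$ is odd, each coordinate of $\Delta$ has absolute value $|\int_0^\infty\sin^k(hu)\varphi(u)\,du|$.

Pair each positive half-period of the sine with the following negative one. Since $\varphi(u+\pi/h)\le e^{-\pi^2}\varphi(u)$, every pair contributes a nonnegative amount. Keeping only the first pair,

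$$
\|\Delta\|\ge(1-e^{-\pi^2})\,\varphi(\pi/h)\int_0^{\pi/h}\sin^k(hu)\,du\ge\frac c{\sqrt k}\,e^{-2\pi^2k/b}.
$$

Since $k\le C\log n$, part (c) follows. ∎
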